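# A RESCALING ARGUMENT FOR THE REESTIMATION OF LOCATION AND SCALE IN PROBABILISTIC FUNCTIONS OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short proof of the reestimation theorem of Baum, Petrie, Soules and Weiss [1, Theorem 4.1], together with the inequality [1, Theorem 2.1] on which it rests. The proof consists of three applications of

$$\log r\le r-1\qquad (r>0),\quad\text{with equality only for } r=1. \tag{1}$$

Let $y_1,\dots,y_T$ be real observations and let $f_1,\dots,f_s$ be probability densities. Give each path $x\in X=\{1,\dots,s\}^T$ a weight $\mu(x)\ge0$, for instance its probability under a Markov chain. For locations $m_i$ and scales $\sigma_i>0$, written together as $\lambda=\{m_i,\sigma_i\}$, the likelihood is

$$P(\lambda)=\sum_{x\in X}\mu(x)p(x,\lambda),\qquad p(x,\lambda)=\prod_{t=1}^T\frac1{\sigma_{x_t}}f_{x_t}\Big(\frac{y_t-m_{x_t}}{\sigma_{x_t}}\Big). \tag{2}$$

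Suppose that each $f_i$ is differentiable, strictly log concave and largest at $0$, and that each state has positive posterior probability at two unequal observations. The theorem asserts that $Q(\lambda,\lambda')=\sum_x\mu(x)p(x,\lambda)\log p(x,\lambda')$ has exactly one critical point in $\lambda'$, and that this point is its global maximum. Moving from $\lambda$ to this point strictly increases $P$, unless $\lambda$ is already critical for $P$. The procedure is now known as a case of the EM algorithm [3].

The proof in [1] shows that the Hessian of $Q$ is negative definite at each critical point. It also needs $Q\to-\infty$ at the boundary of the parameter space, for which the details are omitted, and it concludes by Morse theory. A general criterion of this type is proved in [5].

The simplest earlier method we know uses $1/\sigma$ and $m/\sigma$ as coordinates. In these the log likelihood of a log concave family is concave; see Pratt [6] and Burridge [2], and [7, Proposition 2.2] for a recent instance. This settles uniqueness, and we adopt it. Existence of the maximum is a separate question, studied for example in [8]. The usual direct argument proves an exponential bound on the tails of the density and converts it into a linear bound in the two parameters. It then takes two boundary limits: one at infinity, where the linear bound must overcome $\log(1/\sigma)$, and one as $1/\sigma\to0$.

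Our simplification is to remove this tail and boundary analysis. The single rescaling (4) below moves any competitor into a fixed compact set and increases $Q$ in doing so. The resulting proof uses no rate of decay, no boundary limit, no second derivative and no Morse theory.

The gain over the concavity method lies entirely in this existence step. The convexity inequality behind the rescaling is familiar from the comparison of norm and modular in Orlicz spaces, but we have not seen it used for the present purpose. For [1, Theorem 2.1] taken alone we claim no improvement on what is known. Its proof in Section 2 is the textbook proof of Gibbs' inequality, which to our recollection appears in this setting in Liporace [4]. Section 3 contains the rescaling argument, and Section 4 deduces the theorem. No result from the references is used in the proofs.

**2. The ascent inequality.** In this section $(X,\mu)$ is any measure space and $p(x,\lambda)\ge0$ is integrable in $x$. Put

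$$P(\lambda)=\int p(x,\lambda)\,d\mu(x),\qquad Q(\lambda,\lambda')=\int p(x,\lambda)\log p(x,\lambda')\,d\mu(x),$$

with $\log0=-\infty$ and $0\cdot(\pm\infty)=0$. As is implicit in [1], $Q(\lambda,\lambda)$ is assumed finite. This is automatic in the case (2).

THEOREM 2.1. *We have*

$$Q(\lambda,\lambda')-Q(\lambda,\lambda)\le P(\lambda')-P(\lambda), \tag{3}$$

*with strict inequality unless $p(x,\lambda')=p(x,\lambda)$ almost everywhere. In particular $Q(\lambda,\lambda')\ge Q(\lambda,\lambda)$ implies $P(\lambda')\ge P(\lambda)$, strictly except in that case.*

PROOF. For numbers $p,p'\ge0$ we have $p\log p'-p\log p\le p'-p$, with equality only if $p=p'$. This is (1) with $r=p'/p$ when both numbers are positive, and it is immediate otherwise. Now integrate. ∎

**3. Maximization by rescaling.** Write $\theta=(a,b)$ for a point of the plane. We allow infinite values in order to include densities which vanish outside an interval. Critical points of a function are always sought where it is finite.

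THEOREM 3.1. *Let $H:\mathbb R^2\to[0,\infty]$ be continuous and convex, and let it be differentiable and strictly convex where it is finite. Suppose that $H(0)=0$ and that $K=\{H\le1\}$ is bounded. Then*

$$q(\theta)=\log a-H(\theta),\qquad a>0,$$

*has exactly one critical point. This point lies in $K$ and is the strict global maximum of $q$.*

PROOF. The set $K$ is a compact neighborhood of $0$. Hence the continuous function $ae^{-H(\theta)}$ attains a positive maximum on $K$, at some $\bar\theta$. Thus $\bar a>0$, and $\bar\theta$ maximizes $q$ on $K\cap\{a>0\}$.

Take any $\theta\notin K$ at which $q$ is finite, and put $r=H(\theta)>1$. Convexity and $H(0)=0$ give $H(\theta/r)\le H(\theta)/r=1$. So $\theta/r\in K$, and by (1)

$$q(\bar\theta)\ge q(\theta/r)\ge\log a-\log r-1>\log a-r=q(\theta). \tag{4}$$

Therefore $\bar\theta$ is a global maximum. It is a critical point, since the set where $q$ is finite is open.

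At any critical point $\theta$ we have $\nabla H(\theta)=(1/a,0)$. A strictly convex function lies strictly above its tangent plane away from the point of contact. So for $\theta'\ne\theta$ with $a'>0$, (1) gives

$$H(\theta')-H(\theta)>a'/a-1\ge\log(a'/a),$$

that is, $q(\theta')<q(\theta)$. Every critical point is thus a strict global maximum, and there can be only one. ∎

**4. The reestimation theorem.** We return to (2). A density is called strictly log concave if it is positive exactly on an interval, possibly the whole line, and its logarithm is strictly concave there. Of the smoothness assumed in [1] we need only one derivative. For fixed $\lambda$ put

$$\gamma_t(i)=\sum_{x:\,x_t=i}\mu(x)p(x,\lambda).$$

Expanding the logarithm of the product in (2) gives $Q(\lambda,\lambda')=\sum_{i=1}^s Q_i(m_i',\sigma_i')$, where

$$Q_i(m_i',\sigma_i')=\sum_{t=1}^T\gamma_t(i)\Big[\log f_i\Big(\frac{y_t-m_i'}{\sigma_i'}\Big)-\log\sigma_i'\Big].$$

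THEOREM 4.1. *Let each $f_i$ be a differentiable, strictly log concave density on $\mathbb R$ with its maximum at $0$. Fix $\lambda$, and suppose that for each $i$ there are times $t_1,t_2$ with $y_{t_1}\ne y_{t_2}$, $\gamma_{t_1}(i)>0$ and $\gamma_{t_2}(i)>0$. Then:*

(i) *The equations $\partial Q/\partial m_i'=\partial Q/\partial\sigma_i'=0$, $i=1,\dots,s$, have exactly one solution $\mathcal T(\lambda)$, and it is the strict global maximum of $Q(\lambda,\cdot)$.*

(ii) *$P(\mathcal T(\lambda))>P(\lambda)$ unless $\mathcal T(\lambda)=\lambda$.*

(iii) *$\mathcal T(\lambda)=\lambda$ if and only if $\lambda$ is a critical point of $P$.*

PROOF. (i) Fix $i$, and let $\Gamma=\sum_t\gamma_t(i)>0$ and $w_t=\gamma_t(i)/\Gamma$. Put

$$h(u)=\log\frac{f_i(0)}{f_i(u)}\ge0,\qquad H(a,b)=\sum_t w_t\,h(ay_t+b).$$

The substitution $a=1/\sigma_i'$, $b=-m_i'/\sigma_i'$ is a diffeomorphism onto $\{a>0\}$. It turns $Q_i$ into $\Gamma\,[\log f_i(0)+\log a-H(a,b)]$.

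We check the hypotheses of Theorem 3.1. Like $h$, the function $H$ is nonnegative, continuous, convex, differentiable where finite, and zero at the origin. Since $y_{t_1}\ne y_{t_2}$, the two numbers $z_n=ay_{t_n}+b$, $n=1,2$, are linear coordinates on the plane. Distinct points differ in one of them, so $H$ is strictly convex where finite. If $H\le1$, then $z_n$ lies in the interval $\{h\le1/w_{t_n}\}$. On this interval the integrable function $f_i$ is at least a positive constant, so the interval is bounded. Hence $\{H\le1\}$ is bounded.

By Theorem 3.1, each $Q_i$ has exactly one critical point, which is its strict global maximum. The $Q_i$ depend on separate variables, so the same holds for their sum.

(ii) If $\mathcal T(\lambda)\ne\lambda$, then $Q(\lambda,\mathcal T(\lambda))>Q(\lambda,\lambda)$ by (i). Apply (3).

(iii) Where $p(x,\lambda)>0$ we have $\nabla p=p\,\nabla\log p$. Where $p(x,\lambda)=0$ we have $\nabla p=0$, because $p$ is at a minimum. Summing over $x$ with the weights $\mu(x)$ gives

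$$\nabla P(\lambda)=\nabla_{\lambda'}Q(\lambda,\lambda')\big|_{\lambda'=\lambda}.$$

By (i), the right side vanishes exactly when $\lambda=\mathcal T(\lambda)$. ∎

The proof applies directly to the densities proportional to $\exp(-c|u|^\alpha)$, with $c>0$ and $\alpha>1$, which are considered in [1, Corollary 4.1]. For $\alpha\ne2$ these fail at $u=0$ the condition $(\log f)''<0$ used in the Hessian computation of [1].

The set $K$ also yields a bound on the reestimate which is uniform in the density and the data.

COROLLARY 4.1. *Under the hypotheses of Theorem 4.1, the point $\mathcal T(\lambda)=\{\bar m_i,\bar\sigma_i\}$ satisfies, for each $i$,*

$$\Big[\sum_t\gamma_t(i)\log f_i\Big(\frac{y_t-\bar m_i}{\bar\sigma_i}\Big)\Big]\Big[\sum_t\gamma_t(i)\Big]^{-1}\ge\log f_i(0)-1 .$$

*No constant smaller than $1$ serves for all such densities.*

PROOF. The inequality says that $H(\bar\theta)\le1$, which is part of Theorem 3.1. If $f_i$ is proportional to $\exp(-|u|^\alpha)$ with $\alpha>1$, then $q(r\bar\theta)=\log r+\log\bar a-r^\alpha H(\bar\theta)$. This is largest at $r=1$, so $H(\bar\theta)=1/\alpha$. Now let $\alpha$ decrease to $1$. ∎
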